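\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{\bar\partial}
\newcommand{\Id}{\mathrm{Id}}

\title{Identification of Nonlinear PDEs from Every\\ Non-Stationary Solution in a Generic Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the data-driven discovery of partial differential equations assume that the observed solution satisfies only one candidate equation. We prove this property for the equations $\partial_tu=\Delta u+f(u,\nabla u)$ with real-analytic $f$ in dimension $d\ge3$, without any assumption on the initial state or the dynamics. Suppose that $u$ vanishes on an arbitrarily small boundary patch of generic shape. If $u$ is not stationary, then it determines the whole right-hand side among all real-analytic laws of all orders, and observation on an arbitrarily small open set suffices. The only laws excluded are those that a change of the dependent variable makes linear, and this exclusion cannot be dropped. For reaction-diffusion equations we prove the same under Neumann, Robin and nonlinear flux conditions, where spatially constant solutions are the only further exception. The generic set of domains does not depend on the law. As consequences, symbolic networks recover the true law with no identifiability hypothesis, and regression libraries are uniformly well conditioned on an open and dense set of domains.
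\end{abstract}

\section{Introduction}

Reaction, diffusion and transport processes are modeled by partial differential equations (PDEs), and a growing family of methods infers these equations from observations. Such a method sees one solution and returns an equation that this solution satisfies. The answer can be trusted only if no other candidate equation is satisfied as well. This may fail: a soliton of the Korteweg--de Vries equation also solves a transport equation \cite{Rudy}.

Convergence theory therefore rests on an identifiability hypothesis. Morina, Scholl and Holler \cite{MSH} prove that regularized symbolic networks converge, along subsequences, to laws consistent with the observed state. They obtain the true law under the additional condition that two laws which agree along this state are equal. The condition is hard to verify for a simple reason. In three dimensions a second-order law is a function of ten variables, while the data trace out a set of dimension at most four. Assuming a random initial state does not fully answer the question. An observer rarely controls that state, and the states on an attractor are far from random. We show that, for a standard class of equations, the shape of the domain enforces identifiability for all solutions at once, apart from the obvious exceptions.

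\subsection{Scope and contributions}

We consider solutions of
\begin{equation}\label{pde}
\partial_tu=\Delta u+f(u,\nabla u)\qquad\text{in } I\times\Omega,\quad \Omega\subset\R^d,\quad d\ge3,
\end{equation}
where $I$ is an open interval and $f$ is real-analytic. A constant diffusivity can be absorbed by rescaling time. We write $\J_\kappa u$ for the spatial derivatives of $u$ of order at most $\kappa$, and $f^\dagger(\J_\kappa u)$ for the right-hand side of \eqref{pde}. The observer is not assumed to know this structure. A competing law is any real-analytic function $\tilde f(t,x,\J_\kappa u)$, of any order $\kappa$. This includes all polynomial libraries and all symbolic networks of \cite{MSH} with analytic base functions, of any size.

We impose one condition on the domain: some boundary patch is the graph of a function that solves no analytic differential equation. This holds generically (Proposition~\ref{prop:generic}). Our main result, Theorem~\ref{thm:main}, gives the following for the Dirichlet problem.
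\begin{quote}
\emph{If \eqref{pde} does not become linear under a substitution $u\mapsto\Phi(u)$, then a solution determines the law if and only if it is not stationary.}
\end{quote}
The theorem also covers flux conditions for reaction-diffusion equations. It removes the identifiability condition from the reconstruction result of \cite{MSH} (Corollary~\ref{cor:recovery}). It also yields a stability estimate that is uniform in the solution and survives perturbations of the domain (Corollary~\ref{cor:gram}).

\subsection{Novelty}

The closest results are those of Scholl, Bacho, Boche and Kutyniok \cite{SBBK} and of Shumaylov et al.\ \cite{Chaos}. They characterize identifiability through the set traced out by the solution. The Jacobian criterion of \cite{SBBK} for analytic laws requires that the law have at most $d+1$ arguments, so it cannot apply to general second-order laws. The dimension criterion of \cite{Chaos} concerns ordinary differential equations with a sufficiently large chaotic attractor. Our hypotheses concern the equation and the domain. They allow any number of arguments, and they include solutions that simply decay to an equilibrium. To our knowledge, no earlier result establishes identifiability among all analytic laws for every non-stationary solution of a nonlinear PDE.

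\subsection{Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:domains} introduces the conditions on the domain and the law. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} gives examples and counterexamples. Appendix~\ref{app:generic} proves genericity. Appendix~\ref{app:module} studies the linearizations of all equations that a solution satisfies, and Appendix~\ref{app:proofs} completes the proofs.

\section{Related work}\label{sec:related}

\paragraph{Identifiability in equation discovery.}
Sparse regression for PDEs goes back to works such as \cite{Rudy}. Function-space convergence results for learned laws are given in \cite{HM,MSH}. Besides \cite{SBBK,Chaos}, we mention \cite{HZZ} on the information contained in a single PDE solution and \cite{PB} on quantitative identifiability for ordinary differential equations.

\paragraph{Inverse problems for nonlinear equations.}
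Results such as \cite{Isakov} recover a nonlinearity within a known structure from a family of controlled experiments. Complex null vectors are a standard tool in inverse problems since \cite{SU}. That the interaction of waves can make a nonlinear inverse problem easier than a linear one is the central idea of \cite{KLU}. We use both ideas in algebraic form, for a single uncontrolled solution.

\paragraph{Differential constraints.}
An additional equation satisfied by a solution is called a differential constraint. Such constraints are a main source of exact solutions \cite{Olver,GS}, and they are usually classified for a prescribed order or form, as in \cite{Kaptsov}. We have to exclude constraints of every order and form. The identities in Lemma~\ref{lem:transport} are analogues of the canonical conservation laws in the symmetry approach to integrability \cite{MSS}. The divisibility argument in Lemma~\ref{lem:resonance} follows the resonance principle of Zakharov and Schulman \cite{ZS}. Linearization by modules of differentials goes back to \cite{Johnson}.

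\paragraph{Overdetermined problems and generic domains.}
An additional boundary condition can force a boundary to be a sphere \cite{Serrin} or to be analytic \cite{KN}. Perturbing the domain is a classical way to remove degeneracies \cite{Uhlenbeck,Henry}. Theorem~\ref{thm:main} belongs to this tradition: an additional equation in the interior forces the boundary to solve an analytic equation.

\section{Generic domains and nonlinear laws}\label{sec:domains}

\subsection{Transcendental boundary patches}

We write $x=(x',x_d)$. Analytic always means real-analytic.

\begin{definition}[Transcendental patch]
Let $U\subset\R^{d-1}$ be an open ball. A function $\psi\in C^\infty(U)$ is \emph{transcendental} if it satisfies no equation
\[
E\big(x',(\partial^\tau\psi(x'))_{|\tau|\le n}\big)=0
\]
on any nonempty open subset of $U$, where $n\ge0$ and $E\not\equiv0$ is analytic on a connected open set. A set $\Gamma\subset\partial\Omega$ is a \emph{transcendental patch} if, after a rigid motion, $\Gamma$ is the graph of such a function and $\Omega$ coincides with $\{x_d>\psi(x')\}$ near $\Gamma$.
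\end{definition}

\begin{proposition}\label{prop:generic}
The transcendental functions form a residual subset of $C^\infty(\overline U)$. In particular, every smooth domain acquires a transcendental patch under an arbitrarily $C^\infty$-small deformation supported near any given boundary point.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\subsection{Linearizable laws}

\begin{definition}[Linearizable law]\label{def:lin}
An analytic function $f:\R\times\R^d\to\R$ is \emph{linearizable} if
\[
f(u,p)=\frac{\Phi''(u)}{\Phi'(u)}|p|^2+\beta\cdot p+\frac{\gamma_1\Phi(u)+\gamma_0}{\Phi'(u)}
\]
for an analytic function $\Phi$ with $\Phi'>0$ and constants $\beta\in\R^d$, $\gamma_0,\gamma_1\in\R$.
\end{definition}

Equivalently, $w=\Phi(u)$ turns \eqref{pde} into $\partial_tw=\Delta w+\beta\cdot\nabla w+\gamma_1w+\gamma_0$. A reaction term $f=f(u)$ is linearizable exactly when it is affine.

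\section{Identification of the physical law}\label{sec:main}

\subsection{Framework}

\begin{assumption}\label{ass}
Let $d\ge3$, and let $\Omega\subset\R^d$ be open and connected with a transcendental patch $\Gamma$. Let $f$ be analytic on $\R\times\R^d$, and let $u\in C^\infty(I\times(\Omega\cup\Gamma))$ solve \eqref{pde}. Assume one of the following.
\begin{itemize}
\item[\rm(D)] The function $f$ is not linearizable, and $u=0$ on $I\times\Gamma$.
\item[\rm(F)] The function $f=f(u)$ is not affine, and $\partial_\nu u=\vartheta(u)$ on $I\times\Gamma$, where $\nu$ is the outer normal and $\vartheta:\R\to\R$ is analytic.
\end{itemize}
\end{assumption}

\paragraph{Discussion of assumptions.}
Nothing is required of the initial state, or of the boundary and the boundary values outside $\Gamma$. Smoothness of classical solutions at positive times follows from parabolic regularity \cite{LSU}. Condition (F) includes Neumann and Robin conditions. The observer needs to know neither $\Gamma$ nor the boundary condition.

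\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that $\partial_tu\not\equiv0$ and $\nabla u\not\equiv0$ in $I\times\Omega$. Let $\kappa\ge0$, and let $h$ be analytic on a connected open set that contains $(t,x,\J_\kappa u(t,x))$ for all $t\in I$ and $x\in\Omega\cup\Gamma$. If
\[
h(t,x,\J_\kappa u(t,x))=0\qquad\text{on } I\times\omega
\]
for some nonempty open set $\omega\subset\Omega$, then $h\equiv0$.

In particular, if $\kappa\ge2$ and $\partial_tu=\tilde f(t,x,\J_\kappa u)$ on $I\times\omega$, with $\tilde f$ analytic on such a set, then $\tilde f=f^\dagger$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:module} and~\ref{app:proofs}.
\end{proof}

Both conditions on $u$ are necessary, as $h=f^\dagger$ and $h=\partial_1u$ show. Under (D) the second follows from the first. The interval $I$ may be arbitrarily short.

The idea of the proof is as follows. Linearize all analytic equations that $u$ satisfies. Since $\Gamma$ obeys no equation, it can be varied freely. The linearized system therefore carries waves with large spatial frequency $\xi$ and bounded temporal frequency, which forces $\xi\cdot\xi=0$. An additional equation for $u$ confines the time profiles of these waves to a finite-dimensional space. For $d\ge3$, the resonance of two nearly parallel waves makes this incompatible with a nonlinear law, unless $u$ is stationary.

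We now apply the theorem to the scheme of \cite{MSH}. There, $\mathfrak S^\theta_\sigma(t,\J_\kappa u)$ is a network of pole-free rational layers and base functions $\sigma$, with parameters in a closed finite-dimensional set $\Theta$. The data $y^m$ satisfy $\|y^m-K^mu^\dagger\|_{\mathcal Y}^r\le\delta(m)\to0$, and $(u^m,\theta^m)$ minimizes
\[
\lambda^m\|\partial_tu-\mathfrak S_\sigma^\theta(t,\J_\kappa u)\|_{\mathcal W}^q+\mu^m\|K^mu-y^m\|_{\mathcal Y}^r+\|u\|_{\mathcal V}^p+\|\theta\|_1 .
\]

\begin{corollary}[Recovery of the true law]\label{cor:recovery}
Let the spaces and measurement operators satisfy \cite[Assumptions 4 and 7]{MSH}. Let the base functions be analytic, and let $f^\dagger$ be representable by the architecture. Suppose that $u^\dagger$ satisfies the hypotheses on $u$ in Theorem~\ref{thm:main}. If $\lambda^m,\mu^m\to\infty$ and $\mu^m\delta(m)\to0$, then
\[
\mathfrak S_\sigma^{\theta^m}\to f^\dagger\qquad\text{locally uniformly on the whole input space.}
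\]
Every accumulation point of $(\theta^m)_m$ is a parameterization of $f^\dagger$ of minimal $\ell^1$-norm.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Extension to an open set of domains}

Since Theorem~\ref{thm:main} has no exceptional set of initial states, compactness turns it into a uniform estimate.

\begin{corollary}[Uniform conditioning]\label{cor:gram}
Let $d\ge3$, let $f$ be analytic and not linearizable, and let $\Omega_0$ be a bounded smooth domain with a transcendental patch. Fix nonempty open sets $I'\Subset I$ and $\omega\Subset\Omega_0$, a constant $C_0>0$, and linearly independent, everywhere analytic functions $h_1,\dots,h_\ell$ of $(t,x,\J_\kappa u)$. There is $c>0$ such that
\[
\Big\|\sum_{j=1}^\ell a_jh_j(t,x,\J_\kappa u)\Big\|_{L^2(I'\times\omega)}\ge c\,|a|\qquad\text{for all } a\in\R^\ell,
\]
for every domain $\Omega$ sufficiently $C^\infty$-close to $\Omega_0$ and every smooth solution of \eqref{pde} with
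\[
u|_{I\times\partial\Omega}=0,\qquad |u|+|\nabla u|\le C_0,\qquad \|\partial_tu\|_{L^2(I'\times\omega)}\ge1/C_0 .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

If $f^\dagger$ lies in the span of the library, the coefficient error of a fitted law is thus at most its residual divided by $c$. By Proposition~\ref{prop:generic}, such an estimate holds on an open and dense set of smooth domains containing $\overline\omega$. This set includes domains with analytic boundary.

\section{Examples}\label{sec:examples}

\paragraph{Identifiable equations.}
Both (D) and (F) cover the Fisher--KPP term $u(1-u)$, the Allen--Cahn term $u-u^3$, and the terms $e^u$, $\sin u$ and $u^2/(1+u^2)$. Condition (D) also covers the Burgers term $u\,\partial_1u$, the anisotropic growth term $(\partial_1u)^2$, and $|\nabla u|^2-u$. The term $|\nabla u|^2$ alone is excluded, because the Cole--Hopf substitution linearizes it.

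\paragraph{Nonlinearity is necessary.}
Let $f$ be linearizable with $f(0,0)=0$, let $I$ be bounded, and let $\Omega$ be any bounded smooth domain. We may take $\Phi(0)=0$, and then $\gamma_0=0$. The operator $\Delta+\beta\cdot\nabla$ is conjugate to $\Delta-|\beta|^2/4$, so it has a real Dirichlet eigenfunction $\chi$ with eigenvalue $\Lambda\ne-\gamma_1$. For small $\varepsilon>0$, the function
\[
u=\Phi^{-1}\big(\varepsilon e^{(\gamma_1+\Lambda)t}\chi\big)
\]
is a non-stationary Dirichlet solution of \eqref{pde}. It also solves $\partial_tu=(\gamma_1+\Lambda)\Phi(u)/\Phi'(u)$. Among laws with $f(0,0)=0$, the conclusion of Theorem~\ref{thm:main} for the Dirichlet problem therefore holds exactly for those that are not linearizable.

\paragraph{A condition on the domain is necessary.}
In a ball centered at the origin, every radial solution of a reaction-diffusion equation satisfies $x_1\partial_2u-x_2\partial_1u=0$.

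\section{Conclusions}

For nonlinear equations \eqref{pde} in a generic domain, identifiability needs neither a designed experiment nor chaotic dynamics. It suffices that the solution varies in time and space.

The result is limited to scalar semilinear equations of second order, although the competing laws are arbitrary analytic ones. The proof uses that the cone $\xi\cdot\xi=0$ is irreducible over $\mathbb C$, and we do not know whether the theorem holds for $d=2$. Systems, in particular the Navier--Stokes equations, are not covered. The constant in Corollary~\ref{cor:gram} is not explicit.

\appendix

\section{Genericity of transcendental patches}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Put $j^n\psi=(x',(\partial^\tau\psi)_{|\tau|\le n})$. Fix integers $n$ and $C$, a rational ball $U'\subset U$, and a complex polydisc $\mathbb D$ with rational radius and rational real center. Let $\mathbb D'$ be the closed concentric polydisc of half the radius. Let $\mathcal Z$ be the set of all $\psi$ with $j^n\psi(U')\subset\mathbb D'$ for which there is a holomorphic function $E$ on $\mathbb D$ with
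\[
|E|\le C,\qquad \max_{\mathbb D'}|E|=1,\qquad E\circ j^n\psi=0\ \text{ on }U'.
\]
These countably many sets cover all functions that are not transcendental. They are closed by Montel's theorem. It remains to show that they have empty interior.

Otherwise some polynomial $\psi_0$ is an interior point of $\mathcal Z$. Assume that $U'$ is centered at $0$. As coordinates $z_1,\dots,z_M$ on the jet space use $x'$, followed by the derivatives of $\psi-\psi_0$. For all large $k$ choose a point $z^k$ with
\[
z_1^k=2^{-k},\qquad 0<z_{i+1}^k\le(z_i^k)^k .
\]
The balls of radius $2^{-k-2}$ around the points $x^k=(z^k_1,\dots,z^k_{d-1})$ are disjoint. In each of them add a bump function to $\psi_0$, so that the jet at $x^k$ becomes $z^k$. If the coordinates $z_d^k,\dots,z_M^k$ are small enough, the resulting function is smooth and so close to $\psi_0$ that it lies in $\mathcal Z$. Hence a nonzero convergent power series $E(z)$ vanishes at $z^k$ for all large $k$.

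However, every nonzero convergent series in $z_1,\dots,z_i$ satisfies $|E(z^k)|\ge(z_i^k)^{a}$ for some $a$ and all large $k$. This follows by induction on $i$, on writing $E=z_i^{e}\,(E_1(z_1,\dots,z_{i-1})+O(z_i))$ with $E_1\neq0$. This contradiction proves the first assertion. The second follows by a cutoff, since restrictions of transcendental functions are transcendental.
\end{proof}

\section{Linearization of the equations satisfied by a solution}\label{app:module}

Until the end of the proof of Theorem~\ref{thm:main}, we assume that its hypotheses hold with $h\not\equiv0$, and we seek a contradiction. We use coordinates in which $\Gamma$ is the graph of $\psi$. We parameterize $\Sigma=I\times\Gamma$ by $(t,x')$ and write $\psi_i=\partial_i\psi$.

We use three classical facts.
\begin{itemize}
\item[(a)] A smooth solution of \eqref{pde} with analytic $f$ is analytic in $x\in\Omega$ for each $t$ \cite{Friedman}.
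\item[(b)] Let $w$ solve $\partial_tw=\Delta w+b\cdot\nabla w+Vw$, with $w,b,V$ smooth on $I\times(\Omega\cup\Gamma)$. If $w$ and $\nabla w$ vanish on a nonempty open set $I'\times\Gamma'\subset\Sigma$, then $w=0$ on $I'\times\Omega$ \cite{SS}.
\item[(c)] The ring of differential operators $R[\partial]$ over a left Noetherian ring $R$ is left Noetherian. A left Noetherian domain has a skew field of left fractions, to which its derivations extend \cite[Chapters 1 and 2]{MR}.
\end{itemize}

\subsection{Normalization and choice of a boundary point}

Suppose that $f_{pp}$ is everywhere a multiple of the identity. Then $f=a(u)|p|^2+\beta(u)\cdot p+\gamma(u)$. Under (D) we replace $u$ by $\Phi(u)$, where $\Phi''=a\Phi'$, $\Phi(0)=0$ and $\Phi'(0)=1$. This removes the quadratic term and transforms $h$ into another nonzero analytic function. The new $f$ is analytic on $\mathcal U\times\R^d$, where $\mathcal U=\Phi(\R)$. If no substitution is made, put $\mathcal U=\R$. Since $f$ is not linearizable, one of three cases occurs.
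\begin{itemize}
\item[(I)] The trace-free part of $f_{pp}$ is not identically zero. Let $\varphi$ be a nonzero entry of it.
\item[(II)] $f=\beta(u)\cdot p+\gamma(u)$ with $\beta'\not\equiv0$. Let $\varphi$ be a nonzero component of $\beta'$.
\item[(III)] $f=\beta\cdot p+\gamma(u)$ with $\beta$ constant and $\gamma''\not\equiv0$. Let $\varphi=\gamma''$.
\end{itemize}
Under (F) we are in case (III).

By (a), the equation $h=0$ holds on $I\times(\Omega\cup\Gamma)$. The open sets $I_1=\{t:\partial_tu(t,\cdot)\not\equiv0\}$ and $I_2=\{t:\nabla u(t,\cdot)\not\equiv0\}$ intersect. Otherwise $u$ would be stationary on a component of $I_2$. That component would then be closed in $I$, hence equal to $I$, although $I_1\ne\emptyset$. We shrink $I$ to an interval in $I_1\cap I_2$. By (b), applied to $\partial_tu$ and to each $\partial_iu$, and by the transcendence of $\psi$, the conditions
\begin{equation}\label{nondeg}
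(\partial_tu,\nabla\partial_tu)\ne0,\qquad(\nabla u,\nabla^2u)\ne0,\qquad\det\nabla^2\psi\ne0
\end{equation}
hold on a dense open subset $\Sigma_0$ of $\Sigma$. Under (D), put $g=\partial_du|_\Sigma$. The first condition then says that $\partial_tg\neq0$, and we may also require $g\ne0$ on $\Sigma_0$.

Multi-indices $\alpha\in\mathbb N_0^{1+d}$ include time, with unit vectors $e_0,e_1,\dots,e_d$. We write $|\alpha|=\alpha_1+\dots+\alpha_d$ for the \emph{spatial} order, and $u_\alpha=\partial^\alpha u|_\Sigma$. The derivatives along $\Sigma$ are $\partial_t$ and $\tp_i$ for $i<d$, so that $\tp_iu_\alpha=u_{\alpha+e_i}+\psi_iu_{\alpha+e_d}$. Define on $\Sigma$ the maps
\[
j_n=\big(t,\ x',\ (\partial^\tau\psi)_{|\tau|\le n},\ (u_\alpha)_{\alpha_0+|\alpha|\le n}\big).
\]
Given $y_0\in\Sigma$, let $B$ be the ring of germs at $y_0$ of the form $E\circ j_n$, where $n\ge0$ and $E$ is analytic near $j_n(y_0)$. It is stable under $\partial_t$ and the $\tp_i$.

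\begin{lemma}\label{lem:base}
There is $y_0\in\Sigma_0$ such that $B$ is an integral domain and the following holds. Let $\Bbbk$ be the fraction field of $B$. There are a $\Bbbk[\partial_t,\tp]$-module $N$ and a map $\dd:B\to N$ that obeys the chain rule for analytic functions, annihilates $t$ and $x'$, and commutes with $\partial_t$ and the $\tp_i$. The elements $\tp^\tau\dd\psi$ are linearly independent over $\Bbbk$.
\end{lemma}

\begin{proof}
We begin with an observation. Let $j$ be a continuous map from an open set into a connected analytic manifold, and let $E\circ j=0$ with $E\not\equiv0$ analytic. Then $j$ maps some nonempty open set into a regular analytic hypersurface. Indeed, in a chart choose a derivative of $E$ of least order whose composition with $j$ is not identically zero. A suitable derivative of one order less defines the hypersurface.

Call an open set $W\subset\Sigma_0$ \emph{$n$-regular} if $j_n(W)$ lies in an analytic submanifold $X_n$, and no nonempty open subset of $W$ is mapped into one of smaller dimension. By minimizing the dimension, we see that every nonempty open set contains a nonempty $n$-regular one. By Baire's theorem, some $y_0$ lies in an $n$-regular set for every $n$. The observation shows that $E\circ j_n$ vanishes near $y_0$ only if $E$ vanishes on $X_n$ near $j_n(y_0)$. Thus $B$ is the increasing union of the rings of analytic germs on the $X_n$, and it is a domain.

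Take the $\Bbbk$-vector space with one basis element $\dd z$ for each coordinate $z$ of the maps $j_n$ other than $t,x'$. Put $\dd E=\sum_z(\partial_zE\circ j_n)\,\dd z$. Let $N$ be the quotient by the span of all $\dd E$ with $E\circ j_n=0$. Each $\partial\in\{\partial_t,\tp_i\}$ acts on the coordinates by polynomial formulas, and these actions commute. Setting $\partial(\dd z)=\dd(\partial z)$ gives $\partial(\dd E)=\dd(\partial E)$ by the chain rule. Hence these operations descend to $N$.

Suppose that the elements $\tp^\tau\dd\psi$ with $|\tau|\le n$ are dependent. For large $n'$, the projection of $X_{n'}$ to the coordinates $(t,x',(\partial^\tau\psi)_{|\tau|\le n})$ is then nowhere a submersion near $j_{n'}(y_0)$. Its rank is constant outside the zero set of a nonzero analytic function. By the observation, the image of $j_{n'}$ meets the complement of this zero set. The constant rank theorem now gives a nontrivial analytic equation $E(t,x',(\partial^\tau\psi)_\tau)=0$ on an open subset of $\Sigma$. Fixing a suitable $t$ contradicts the transcendence of $\psi$.
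\end{proof}

\subsection{The module of variations}

Let $\mathcal R$ be the ring of analytic germs $H$ in $t,x$ and finitely many variables $z_\alpha$, centered at the values of $(t,x,\partial^\alpha u)$ at $y_0$. Substitute $z_\alpha=\partial^\alpha u$ and take the Taylor series in $s=x_d-\psi(x')$. This defines a ring homomorphism
\[
\mathcal R\to B[[s]],\qquad H\mapsto H[u].
\]
Let $\mathcal I$ be its kernel, $A$ its image, and $K$ the fraction field of the domain $A$. The Cartesian derivatives $\partial_t,\partial_1,\dots,\partial_d$ act on $A$ and $K$, and $\mathcal I$ is stable under the corresponding total derivatives. By \eqref{nondeg}, $\partial_tu\ne0$ in $K$.

The linearization of $H$ is $\ell_H=\sum_\alpha(\partial H/\partial z_\alpha)[u]\,\partial^\alpha$. Linearization commutes with total derivatives, and $\ell_{EH}=E[u]\ell_H$ for $H\in\mathcal I$. Thus $J_A=\{\ell_H:H\in\mathcal I\}$ is a left ideal of $A[\partial_t,\partial_x]$, and $J=K\cdot J_A$ is a left ideal of $\D=K[\partial_t,\partial_x]$. Equation \eqref{pde} gives
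\[
L=\partial_t-\Delta-b\cdot\nabla-V\in J_A,\qquad b=f_p[u],\quad V=f_u[u].
\]
Let $v$ be the class of $1$ in $\D/J$. The formula $\delta(H[u])=\ell_Hv$ defines a derivation $A\to\D/J$. It extends to $K$ and commutes with $\partial_t$ and $\partial_x$.

\begin{lemma}\label{lem:reduced}
If $0\ne H\in\mathcal I$, then some iterated $z$-derivative $H_1$ of $H$ lies in $\mathcal I$ and has $\ell_{H_1}\ne0$. In particular $J\ne\D L$.
\end{lemma}

\begin{proof}
Otherwise all iterated $z$-derivatives of $H$ lie in $\mathcal I$. An explicit derivative in $t$ or $x$ is a total derivative minus a combination of $z$-derivatives. Hence all partial derivatives of $H$ lie in $\mathcal I$. They vanish at the center, so $H=0$, a contradiction.

Applied to $h$, this gives a nonzero element of $J$ that does not involve $\partial_t$. Every nonzero element of $\D L$ involves $\partial_t$.
\end{proof}

\subsection{Symbols}

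From now on, \emph{order} means spatial order, so $\partial_t$ has order zero. Let $\mathbb F$ be the skew field of fractions of $K[\partial_1,\dots,\partial_{d-1}]$, and let $\widehat\D=\mathbb F[\partial_t,\partial_d]$. Its elements have the form $S^{-1}P$ with $0\ne S\in K[\partial_1,\dots,\partial_{d-1}]$ and $P\in\D$. Those with $P\in J$ form a left ideal $\widehat J$.

We embed $\widehat\D$ in the ring of formal symbols $\sum_{j\le n}a_j$, where $a_j\in K(\xi')[\xi_d][\partial_t]$ is homogeneous of degree $j$ in $\xi$. The embedding sends $\partial_i$ to $\xi_i$, and the product is
\[
a\circ a'=\sum_{\tau\in\mathbb N_0^d}\frac1{\tau!}\,\partial_\xi^\tau a\;\partial_x^\tau a' .
\]
Here $\partial_x$ differentiates the coefficients. Each $S$ is invertible in this ring by the usual recursion. Every homogeneous symbol is the principal symbol of an element of $\widehat\D$.

The principal symbol of $L$ is $-Q$, where $Q=\xi_1^2+\dots+\xi_d^2$. Since $d\ge3$, this polynomial is irreducible over every extension of $K$. Consequently
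\[
\Cone=K(\xi')[\xi_d]/(Q)
\]
is a field, $K$ is algebraically closed in $\Cone$, and $\Cone\otimes_K\Cone$ is a domain. We let $\partial_t$ and $\partial_x$ act on $\Cone$ with $\xi$ held constant. Let $\Cone_0$ be the subfield of elements of degree zero.

Modulo $Q$, the degree-zero symbols of the elements of $\widehat J$ of order at most zero form a left ideal of $\Cone_0[\partial_t]$. This ideal is nonzero. Indeed, choose an element of $J\setminus\D L$ of least order. Its principal symbol is not divisible by $Q$, since otherwise a left multiple of $L$ would lower its order. It remains to multiply by a power of $\partial_1^{-1}$. Let
\[
P_0=\partial_t^r+Y\partial_t^{r-1}+\cdots\in\Cone_0[\partial_t]
\]
be the monic generator of this ideal. Put $G=\Cone[\partial_t]/\Cone[\partial_t]P_0$, and let $\bar v\in G$ be the class of $1$. Then $\dim_\Cone G=r$.

Let $M=\widehat\D/\widehat J$. We regard $v$ and the values of $\delta$ as elements of $M$. Let $F_nM$ be the image of the operators of order at most $n$, and let $F_{-\infty}M=\bigcap_nF_nM$. Since $\partial_1$ is invertible, the symbols of $\widehat J$ in degree $n$ are $\xi_1^n$ times those in degree zero. Taking principal symbols therefore gives $K$-linear maps $\sigma_n:F_nM\to G$ with
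\[
\ker\sigma_n=F_{n-1}M,\qquad\sigma_0(v)=\bar v,\qquad\sigma_{n+1}\partial_i=\xi_i\sigma_n,\qquad\sigma_n\partial_t=\partial_t\sigma_n .
\]
Finally, if $P$ has order at most $n$ and degree-$n$ symbol $a$, then $[L,P]$ has order at most $n+1$. Its symbol in that degree is
\begin{equation}\label{comm}
-2\,\xi\cdot\nabla a-[b\cdot\xi,a].
\end{equation}

\subsection{Variations of the boundary}

The next lemma uses that the patch is transcendental and does not move.

\begin{lemma}\label{lem:boundary}
We have $r\ge1$, that is, $\bar v\ne0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: variations at the boundary.} Define $w_\alpha=\dd u_\alpha-u_{\alpha+e_d}\,\dd\psi\in N$. Using $\partial_t\dd\psi=0$, direct differentiation gives
\begin{equation}\label{wrule}
\partial_tw_\alpha=w_{\alpha+e_0},\qquad\tp_iw_\alpha=w_{\alpha+e_i}+\psi_iw_{\alpha+e_d}.
\end{equation}
So the $\Bbbk$-span $N_u$ of the $w_\alpha$ is a submodule. For $H\in\mathcal I$, both $H[u]$ and $\partial_dH[u]$ vanish at $s=0$. Apply $\dd$ to the first identity and subtract $\dd\psi$ times the second. This yields
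\begin{equation}\label{wrel}
\sum_\alpha P_\alpha|_{s=0}\,w_\alpha=0\qquad\text{for all }\sum_\alpha P_\alpha\partial^\alpha\in J_A .
\end{equation}

We claim that $T\dd\psi\in N_u$ for some nonzero $T\in\Bbbk[\tp]$. Under (D) we have $w_0=-g\,\dd\psi$. Under (F), suppose that the claim fails. Write $u_i$ and $u_{ij}$ for the spatial derivatives of $u$ on $\Sigma$, and put $n_\psi=(1+|\nabla\psi|^2)^{1/2}$. The boundary condition reads
\[
\sum_{i<d}\psi_iu_i-u_d=n_\psi\vartheta(u).
\]
Applying $\dd$ shows that $N_u$ contains
\begin{equation}\label{flux}
\sum_{i<d}\Big(u_i-\frac{\vartheta(u)\psi_i}{n_\psi}\Big)\tp_i\dd\psi+\Big(\sum_{i<d}\psi_iu_{id}-u_{dd}-n_\psi\vartheta'(u)u_d\Big)\dd\psi .
\end{equation}
All its coefficients must therefore vanish. The first $d-1$ of them, together with the boundary condition, give $\nabla u=\vartheta(u)\nu$. Hence $\tp_i(u|_\Sigma)=0$ and $\tp_i(u_d\,\dd\psi)=-\tp_iw_0\in N_u$. This forces $u_d=0$, so $\nabla u=0$ on $\Sigma$ near $y_0$. Tangential differentiation gives $u_{id}=-\psi_iu_{dd}$ and $u_{ij}=\psi_i\psi_ju_{dd}$ for $i,j<d$. The last coefficient in \eqref{flux} is then $-n_\psi^2u_{dd}$. Thus $\nabla^2u=0$ as well, contradicting \eqref{nondeg}.

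\textbf{Step 2: a tangential relation.} Suppose that $r=0$. Then some $S^{-1}P\in\widehat J$ has principal symbol $1$. After multiplying $P$ by an element of $A$, we obtain $P\in J_A$ with a nonzero principal symbol $a\in A[\xi']$. Write $a=s^ka_k+O(s^{k+1})$ with $0\ne a_k\in B[\xi']$. By \eqref{comm}, the $k$-fold commutator of $L$ with $P$ is an element of $J_A$ with symbol $(-2\xi\cdot\nabla)^ka$. At $s=0$ this symbol equals
\[
\tilde a=(-2)^kk!\,(\xi_d-\nabla\psi\cdot\xi')^ka_k\in\Bbbk[\xi],
\]
which is prime to $Q$. Use the variables $\xi_d$ and $\bar\xi_i=\xi_i+\psi_i\xi_d$, $i<d$. Taking the resultant in $\xi_d$, we find a nonzero homogeneous polynomial $q\in\Bbbk[\bar\xi]$ in the ideal $(Q,\tilde a)$. By \eqref{wrule} and \eqref{wrel}, for every $\alpha$ with $\alpha_0=0$,
\begin{equation}\label{drop}
q(\tp)\,w_\alpha\in\operatorname{span}_\Bbbk\{w_{\alpha'}:|\alpha'|<|\alpha|+\deg q\}.
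\end{equation}

\textbf{Step 3: contradiction.} Let $\mathbb E$ be the skew field of fractions of $\Bbbk[\tp]$, let $\mathbb E_0$ be its subring of elements of order at most zero, and let $\pi=\tp_1^{-1}$. The elements of order at most $n$ form the set $\pi^{-n}\mathbb E_0=\mathbb E_0\pi^{-n}$. In particular every left ideal of $\mathbb E_0$ is principal. Differentiation in $t$ preserves $\mathbb E_0$, so $R=\mathbb E_0[\partial_t]$ is left Noetherian by (c). Since $\pi$ commutes with $\partial_t$, we have $\pi R=R\pi$.

Consider the Noetherian $R$-module
\[
\mathcal L=Rw_0+R\pi w_{e_d}\subset\mathbb E\otimes_{\Bbbk[\tp]}N .
\]
We show by induction on $n=|\alpha|$ that $w_\alpha\in\pi^{-n}\mathcal L$. By \eqref{wrule} and the induction hypothesis,
\[
w_\alpha\equiv\prod_{i=1}^{d-1}(-\psi_i)^{\alpha_i}\;w_{\alpha_0e_0+ne_d}\pmod{\pi^{-n}\mathcal L}.
\]
For $n\le1$, the element $w_{\alpha_0e_0+ne_d}$ lies in $\pi^{-n}\mathcal L$ by definition. For $n\ge2$, relation \eqref{wrel} for $\partial_t^{\alpha_0}\partial_d^{n-2}L$ gives $(1+|\nabla\psi|^2)\,w_{\alpha_0e_0+ne_d}\equiv0$. This completes the induction.

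Multiplying \eqref{drop} by $q(\tp)^{-1}$ now shows that both generators of $\mathcal L$ lie in $\pi\mathcal L$. Hence $\mathcal L=\pi\mathcal L$, and $\mathcal L$ is an $\mathbb E$-vector space. By Step 1 it contains $\mathbb E\,\dd\psi$, which is nonzero by Lemma~\ref{lem:base}. Because $\partial_t\dd\psi=0$, the sets $\pi^{-n}\mathbb E_0\,\dd\psi$ are $R$-submodules of $\mathcal L$. They increase strictly with $n$, which is impossible in a Noetherian module.
\end{proof}

\begin{corollary}\label{cor:first}
If $E\not\equiv0$ is analytic on $\mathcal U\times\R^d$, then $E(u,\nabla u)\ne0$ in $K$.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:reduced} gives a nonzero element of $J$ of order at most one that does not involve $\partial_t$. Its principal symbol is invertible in $\Cone$, so $r=0$.
\end{proof}

We may therefore regard quotients of analytic functions of $(u,p)$ as elements of $K$.

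\section{Proofs of the identification results}\label{app:proofs}

\subsection{Transport identities and resonance}

Call $Z\in\Cone$ \emph{exact} if $Z=\xi\cdot\nabla X$ for some $X\in\Cone$. A subscript $t$ denotes the time derivative of a coefficient.

\begin{lemma}\label{lem:transport}
In $\Cone$ we have
\begin{equation}\label{tr1}
2\,\xi\cdot\nabla Y=r\,b_t\cdot\xi .
\end{equation}
In case {\rm(III)}, moreover, $rV_t+Y_t-\Delta Y$ is exact.
\end{lemma}

\begin{proof}
Choose $P\in\widehat J$ of order zero whose principal symbol is $P_0$ modulo $Q$. Since $[L,P]\in\widehat J$, the expression \eqref{comm} with $a=P_0$ is a left multiple of $P_0$ in $\Cone[\partial_t]$. Its degree in $\partial_t$ is less than $r$, so it vanishes. The coefficient of $\partial_t^{r-1}$ gives \eqref{tr1}.

In case (III), $b=\beta$ is constant, and the same identity reads $\xi\cdot\nabla P_0=0$ in $\Cone[\partial_t]$. For the rest of this proof let $\xi_i$ be the symbol of $\partial_i+\beta_i/2$. This changes no principal symbol. Then $L$ has the full symbol $W-Q$, where $W=\partial_t-V+|\beta|^2/4$.

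The degree-one symbol of $[L,P]$ has the form $ZQ$ with $Z$ of degree $-1$. Let $\tilde Z\in\widehat\D$ have order at most $-1$ and degree-$(-1)$ symbol $Z$. Then $[L,P]+\tilde ZL\in\widehat J$ has order at most zero. Modulo $Q$, its degree-zero symbol is
\[
[W,P_0]-\Delta P_0-2\,\xi\cdot\nabla P_{-1},
\]
where $P_{-1}$ is the term of degree $-1$ in the symbol of $P$. So this expression is a left multiple of $P_0$. As $\xi\cdot\nabla P_0=0$, this remains true if $P_{-1}$ is replaced by its remainder modulo $\Cone[\partial_t]P_0$. The expression then has degree less than $r$ in $\partial_t$, and it vanishes. The coefficient of $\partial_t^{r-1}$ in $[W,P_0]-\Delta P_0$ is $rV_t+Y_t-\Delta Y$, which proves the claim.
\end{proof}

We now linearize these identities. This introduces a second frequency. From here on, $\eta$ denotes the frequency variable in $G$, and $\Cone_\eta$ denotes its field of scalars. The derivation $\delta$ extends to a derivation
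\[
\delta:\Cone\to\Cone\otimes_KM,\qquad\delta\xi=0,
\]
which commutes with $\partial_t$ and $\partial_x$. We filter the target by $F_n=\Cone\otimes_KF_nM$, with symbols in $\Cone\otimes_KG$, and we put $F_{-\infty}=\bigcap_nF_n$.

For $\zeta\in\Cone_\eta^d$ with $\zeta\cdot\eta=0$, the substitution $\xi=\eta+\epsilon\zeta$ with $\epsilon^2=0$ defines a map
\[
\operatorname{ev}_\zeta:\Cone\otimes_KG\to G\oplus\epsilon G .
\]
Indeed, $Q(\eta+\epsilon\zeta)=0$, and polynomials prime to $Q$ are sent to invertible elements.

\begin{lemma}\label{lem:resonance}
Let $Z=\xi\cdot\nabla X$ with $X\in\Cone$. If $\delta Z\in F_n$, then $\operatorname{ev}_\zeta\sigma_n(\delta Z)=0$ for all $\zeta$ as above. If $Z=0$, then $\delta X\in F_{-\infty}$.
\end{lemma}

\begin{proof}
We have $\delta Z=\xi\cdot\nabla\,\delta X$. On symbols, $\xi\cdot\nabla$ acts as multiplication by $\xi\cdot\eta$. This is injective, because $\Cone\otimes_KG$ is free over the domain $\Cone\otimes_K\Cone_\eta$. Hence either $\delta X$ and $\delta Z$ both lie in $F_{-\infty}$, or both have finite order and the leading symbol of $\delta Z$ is a multiple of $\xi\cdot\eta$. Such multiples are annihilated by $\operatorname{ev}_\zeta$.
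\end{proof}

\begin{lemma}\label{lem:profile}
Put $\rho=1/\varphi$ and $\lambda=\rho_t/\rho\in K$. Then
\begin{equation}\label{profile}
\partial_t\bar v=\lambda\bar v,\qquad\partial_t\Big(2\frac{\nabla\rho}{\rho}+b\Big)=0 .
\end{equation}
In case {\rm(III)} we also have $\partial_t(\varphi v)\in F_{-\infty}M$.
\end{lemma}

\begin{proof}
\textbf{Cases (I) and (II).} We have $\delta b=f_{pp}\nabla v+f_{pu}v$. In case (I) put $n=1$ and $z=f_{pp}\eta$. In case (II) put $n=0$ and $z=\beta'(u)$. Then $\sigma_n(\delta b)=z\bar v$. By \eqref{tr1} and Lemma~\ref{lem:boundary}, $b_t\cdot\xi$ is exact. Lemma~\ref{lem:resonance} gives
\begin{equation}\label{res}
\zeta\cdot\partial_t(z\bar v)=0\qquad\text{whenever }\zeta\cdot\eta=0 .
\end{equation}
The element $c=\eta\cdot z\in\Cone_\eta$ is nonzero by Corollary~\ref{cor:first}. Taking $\zeta=\eta$ gives $\partial_t\bar v=\tilde\lambda\bar v$, where $c_t+\tilde\lambda c=0$.

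Let $\zeta=\eta_ie_j-\eta_je_i$ with $1\le i,j\le d$. Then $D_\zeta=\zeta\cdot\partial_\eta$ is a $K$-derivation of $\Cone_\eta$ that commutes with $\partial_t$, and $D_\zeta c=(n+1)\,\zeta\cdot z$. Therefore
\[
0=D_\zeta(c_t+\tilde\lambda c)=(n+1)\,\zeta\cdot(z_t+\tilde\lambda z)+c\,D_\zeta\tilde\lambda=c\,D_\zeta\tilde\lambda,
\]
where the last step uses \eqref{res}. These derivations span all $K$-derivations of $\Cone_\eta$. So $\tilde\lambda$ is algebraic over $K$, and hence lies in $K$. Thus $c_t+\tilde\lambda c=0$ is an identity of polynomials in $\eta$ modulo $Q$. Comparing trace-free parts in case (I), and coefficients in case (II), gives $\varphi_t+\tilde\lambda\varphi=0$. Hence $\tilde\lambda=\lambda$.

\textbf{Case (III).} By \eqref{tr1} and Lemma~\ref{lem:resonance}, $\delta Y\in F_{-\infty}$. Also $\delta V_t=\partial_t(\varphi v)$. Suppose that this element has finite order $n$. By Lemmas~\ref{lem:transport} and~\ref{lem:resonance}, $\operatorname{ev}_0$ annihilates $r\otimes\sigma_n(\delta V_t)$. But $\operatorname{ev}_0$ is injective on $1\otimes G$, and $r\ge1$. This contradiction shows that $\partial_t(\varphi v)\in F_{-\infty}M$. Its degree-zero symbol gives $\partial_t\bar v=\lambda\bar v$.

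In all cases it follows that $r=1$ and $Y=-\lambda\in K$. Now \eqref{tr1} yields $2\nabla\lambda+b_t=0$, which is the second identity in \eqref{profile}.
\end{proof}

\subsection{Conserved quantities}

Call $E\in K$ \emph{conserved} if $E_t=0$. Then $\partial_t\delta E=0$. By \eqref{profile}, we obtain for conserved $E$ the rule
\begin{equation}\label{rule}
\delta E\in F_nM\ \text{ and }\ \sigma_n(\delta E)=a\bar v\quad\Longrightarrow\quad(\rho a)_t=0 .
\end{equation}

\begin{lemma}\label{lem:conserved}
Under {\rm(D)}, a conserved quotient $E(u,p)$ of analytic functions on $\mathcal U\times\R^d$ is constant.
\end{lemma}

\begin{proof}
We have $u=gs+O(s^2)$ and $\nabla u=\mathbf p+O(s)$, where $\mathbf p=g\,(-\nabla\psi,1)$. Since $g$, $g_t$ and $\det\nabla^2\psi$ do not vanish at $y_0$, the map $(t,x')\mapsto\mathbf p$ is a local diffeomorphism. Moreover $\mathbf p_t=(g_t/g)\,\mathbf p$.

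Let $E\ne0$ be conserved, and expand $E=u^jE_j(p)+O(u^{j+1})$ with $j\in\mathbb Z$ and $E_j\not\equiv0$. The leading coefficient of $E[u]$ in $s$ is $g^jE_j(\mathbf p)$. Its time derivative vanishes, which means that
\begin{equation}\label{euler}
p\cdot\partial_pE_j=-jE_j .
\end{equation}
This holds on an open set, hence identically.

Suppose that $E$ is not constant. If $E_j$ is constant, then $j=0$, and we subtract this constant. So we may assume that $\partial_{p_i}E_j\not\equiv0$ for some $i$. Since $\sigma_1(\delta E)=(E_p\cdot\eta)\bar v$, rule \eqref{rule} shows that $\rho\,\partial_{p_i}E$ is conserved. Write $\varphi=u^k\varphi_k(p)+O(u^{k+1})$ with $k\ge0$ and $\varphi_k\not\equiv0$. The leading term of $\rho\,\partial_{p_i}E$ is $u^{j-k}\,\partial_{p_i}E_j/\varphi_k$. Applying \eqref{euler} to both conserved quantities gives
\[
p\cdot\partial_p\varphi_k=-(k+1)\varphi_k .
\]
But $\varphi_k$ is analytic on $\R^d$, and this equation forces its Taylor series at $p=0$ to vanish. This is a contradiction.
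\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{profile}, the components of $Z=2\nabla\rho/\rho+f_p$ are conserved. We first deduce that we are in case (III) with constant $\varphi$.

\textbf{Step 1: $\rho$ depends only on $u$.} Under (F) this is clear. Under (D) we have
\[
\sigma_2(\delta Z_i)=\frac{2\eta_i\,(\rho_p\cdot\eta)}{\rho}\,\bar v .
\]
By \eqref{rule} and Lemma~\ref{lem:conserved}, $\rho_p$ is a constant vector. So $1/\varphi$ is affine in $p$ for all but a discrete set of $u$. It has no zeros, because $\varphi$ is finite on $\mathcal U\times\R^d$. Hence $\rho_p=0$.

\textbf{Step 2: $\rho$ is constant and $f_{pp}=0$.} Now $\delta Z$ has order at most one, and
\[
\sigma_1(\delta Z)=\rho^{-1}C\eta\,\bar v,\qquad C=2\rho'(u)\,\Id+\rho f_{pp}.
\]
By \eqref{rule}, the entries of the matrix $C$ are conserved.

Under (F) this means $\rho''(u)\,\partial_tu=0$. So $\rho$ is affine by Corollary~\ref{cor:first}. It has no zero on $\R$, and hence it is constant.

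Under (D), $C$ is constant by Lemma~\ref{lem:conserved}. Then $-2(\varphi'/\varphi)\,\Id=\varphi C-f_{pp}$ is analytic at $u=0$, so $\varphi(0)\ne0$. On $\Sigma$ we have $u=\partial_tu=0$, and the identity $Z_t=0$ becomes
\[
\varphi(0)\,\frac{g_t}{g}\,C\,\mathbf p=0 .
\]
Since $\mathbf p$ fills an open set, $C=0$. Thus $f_{pp}$ is a multiple of the identity, which excludes case (I). In the other cases $f_{pp}=0$, and therefore $\rho'=0$.

\textbf{Step 3: contradiction.} Now \eqref{profile} gives $b_t=0$. In case (II) this reads $\beta'(u)\,\partial_tu=0$, which is false in $K$. So we are in case (III), and $\varphi=\gamma''$ is a nonzero constant. By Lemma~\ref{lem:profile}, $\partial_tv\in F_{-\infty}M$. Differentiating $Lv=0$ in time gives
\[
V_t\,v=L\,\partial_tv\in F_{-\infty}M .
\]
Hence $V_t\bar v=0$. But $V_t=\varphi\,\partial_tu\ne0$, and $\bar v\neq0$ by Lemma~\ref{lem:boundary}. This contradiction proves that $h\equiv0$. The last assertion of the theorem follows by taking $h=\tilde f-f^\dagger$.
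\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
Under the stated assumptions, \cite[Theorem 9]{MSH} gives the following. Every subsequence of $(\theta^m)_m$ has a further subsequence that converges to some $\tilde\theta\in\Theta$. Along any convergent subsequence, the networks converge locally uniformly to $\mathfrak S_\sigma^{\tilde\theta}$, and $\tilde\theta$ has minimal norm among all $\theta$ with $\partial_tu^\dagger=\mathfrak S_\sigma^\theta(t,\J_\kappa u^\dagger)$.

The networks are analytic on the whole input space. By Theorem~\ref{thm:main}, the last equation is equivalent to $\mathfrak S_\sigma^\theta=f^\dagger$. Thus all subsequential limits of the networks equal $f^\dagger$, and both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
Suppose that the assertion fails. Then there are domains $\Omega_n$, admissible solutions $u_n$, and unit vectors $a^n\to a$ for which the left-hand side of the estimate tends to zero. Here $\Omega_n$ is the image of $\Omega_0$ under diffeomorphisms that tend to the identity in $C^\infty$. Pull the solutions back to $\Omega_0$.

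The terms $f(u_n,\nabla u_n)$ are uniformly bounded. The parabolic $L^p$ and Schauder estimates \cite[Chapter IV]{LSU} therefore bound all derivatives on compact subsets of $I\times\overline{\Omega}_0$. A subsequence converges in $C^\infty$ on these sets to a Dirichlet solution $u$ in $\Omega_0$. It satisfies $\|\partial_tu\|_{L^2(I'\times\omega)}\ge1/C_0$ and $\sum_ja_jh_j(t,x,\J_\kappa u)=0$ on $I'\times\omega$. Apply Theorem~\ref{thm:main} on a component of $I'$ on which $u$ is not stationary. This gives $\sum_ja_jh_j\equiv0$, contradicting linear independence.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Friedman} A. Friedman. On the regularity of the solutions of nonlinear elliptic and parabolic systems of partial differential equations. \emph{J. Math. Mech.} 7, 1958.

\bibitem{GS} V. A. Galaktionov and S. R. Svirshchevskii. \emph{Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics}. Chapman \& Hall/CRC, 2007.

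\bibitem{HZZ} Y. He, H. Zhao and Y. Zhong. How much can one learn a partial differential equation from its solution? \emph{Found. Comput. Math.} 24, 2024.

\bibitem{Henry} D. Henry. \emph{Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations}. Cambridge University Press, 2005.

\bibitem{HM} M. Holler and E. Morina. On uniqueness in structured model learning. arXiv:2410.22009.

\bibitem{Isakov} V. Isakov. On uniqueness in inverse problems for semilinear parabolic equations. \emph{Arch. Rational Mech. Anal.} 124, 1993.

\bibitem{Johnson} J. Johnson. K\"ahler differentials and differential algebra. \emph{Ann. of Math.} 89, 1969.

\bibitem{Kaptsov} O. Kaptsov. First-order differential constraints for the nonlinear wave equation: wave fronts, admissible nonlinearities and exact solutions. arXiv:2610.30629.

\bibitem{KN} D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 4, 1977.

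\bibitem{KLU} Y. Kurylev, M. Lassas and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.} 212, 2018.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.

\bibitem{MR} J. C. McConnell and J. C. Robson. \emph{Noncommutative Noetherian Rings}. AMS, 2001.

\bibitem{MSS} A. V. Mikhailov, A. B. Shabat and V. V. Sokolov. The symmetry approach to classification of integrable equations. In \emph{What is Integrability?} Springer, 1991.

\bibitem{MSH} E. Morina, P. Scholl and M. Holler. Symbolic recovery of PDEs from measurement data. arXiv:2602.15603.

\bibitem{Olver} P. J. Olver. Direct reduction and differential constraints. \emph{Proc. Roy. Soc. London Ser. A} 444, 1994.

\bibitem{PB} Y. Pan and H. B\"olcskei. Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.

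\bibitem{Rudy} S. H. Rudy, S. L. Brunton, J. L. Proctor and J. N. Kutz. Data-driven discovery of partial differential equations. \emph{Sci. Adv.} 3, 2017.

\bibitem{SS} J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. \emph{J. Differential Equations} 66, 1987.

\bibitem{SBBK} P. Scholl, A. Bacho, H. Boche and G. Kutyniok. Symbolic recovery of differential equations: the identifiability problem. arXiv:2210.08342.

\bibitem{Serrin} J. Serrin. A symmetry problem in potential theory. \emph{Arch. Rational Mech. Anal.} 43, 1971.

\bibitem{Chaos} Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh and C.-B. Sch\"onlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

\bibitem{SU} J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. \emph{Ann. of Math.} 125, 1987.

\bibitem{Uhlenbeck} K. Uhlenbeck. Generic properties of eigenfunctions. \emph{Amer. J. Math.} 98, 1976.

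\bibitem{ZS} V. E. Zakharov and E. I. Schulman. Degenerative dispersion laws, motion invariants and kinetic equations. \emph{Physica D} 1, 1980.

\end{thebibliography}
\end{document}
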